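\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the oracle property in two-step\\ production frontier estimation}\\[.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this work, we give a short and self-contained proof of the main result of Matsuoka, Pumi, Torrent and Valk: their two-step estimator of the efficiency parameter of a deterministic frontier has the same limit law as its infeasible counterpart. We cover local linear smoothing for one input and smooth backfitting for several inputs. In the latter case we also obtain the uniform rate and the asymptotic normality of the frontier. The expansion theory of smooth backfitting is replaced by one deterministic inequality and one exact cancellation. Two examples show that the original statements need two amendments. The mean of the limit law of the frontier must be corrected, and a nondegeneracy condition on the kernel, automatic for nonnegative kernels, must be made explicit.
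\end{abstract}

\section{Introduction}

Measuring how far firms operate from the best attainable output is a problem that goes back to \cite{farrell}. In deterministic frontier models the whole shortfall is read as inefficiency. The shape of the frontier can then be estimated by kernel regression and its level fixed afterwards, as in \cite{martins}. \cite{mptv}, henceforth MPTV, fix the level through a one-parameter law for the efficiency, whose parameter $p$ they estimate from squared nonparametric residuals. Their main result is an \emph{oracle property}: the smoothing step has no effect on the limit law of $\hat p$. This is their Theorem 3.2 for one input and their Theorem 3.5 for several inputs.

The problem is one of error variance estimation. With one regressor, the classical approach treats the residual sum of squares as a quadratic form in the errors \citep{hall}; see \cite{msw} for more general functionals. MPTV combine such a computation with the uniform rates of \cite{hansen}. With several regressors the smoother is defined only implicitly, and this is the main difficulty. MPTV rely on the limit theorem of \cite{mln}, obtained through products of projection operators, and on the uniform higher-order expansion in Theorem 6.1 of \cite{mp}. The latter paper is the closest to ours. Its Theorem 2.1 expands the residual sum of squares more finely than we need, but with the boundary observations removed. \cite{hiabu} simplify the theory of the local linear variant, using compactness to show that sums of subspaces are closed and then bounding products of projections.

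\medskip
\noindent\textbf{Contributions.}
We prove both theorems without any of these results. Apart from elementary analysis and probability, we use only the Riesz representation theorem and the central limit theorem. First, an orthogonality argument reduces the oracle property to a crude bound on the weights and a mean square bound on the bias. This is a streamlined form of the classical computation, and it serves both smoothers. Second, a deterministic inequality gives the backfitting weights directly from the minimization problem, with no iteration, operator series or compactness. Third, we compare the fit with a local average of the regression function, for which the first-order bias cancels identically, even at the boundary. The same inequality then yields the bias, the uniform rate and the limit law.

Several ingredients have precedents. Comparing the norm of an additive function with the norms of its components is an idea of \cite{stone}. The projection viewpoint, the passage from $L^2$ to uniform bounds through the normal equations, and the form of the asymptotic bias are found in \cite{mln}, whose boundary correction is a linearized version of our local average. The form of the weights in \eqref{weights} is known from \cite{mp}. What we add is the direct derivation.

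Section \ref{model} recalls the model. Section \ref{est} defines the estimators and states the theorems, and Section \ref{conc} closes with a discussion. Appendix A contains the proofs and Appendix B the two examples.

\section{Production Frontier Model}\label{model}

We observe independent and identically distributed pairs $(Y_i,\bs X_i)$, $i\in\{1,\cdots,n\}$, with
\[
Y_i=f(\bs X_i)R_i,\qquad f(\bs x)=\prod_{j=1}^m f_j(x_j).
\]
The input vector $\bs X_i$ has density $f_{\bs X}$ on $Q\coloneqq[0,1]^m$, with marginals $f_{X_j}$. The frontier $f$ is positive, and the efficiency $R_i\in(0,1)$ is independent of $\bs X_i$. With $Z_i\coloneqq-\ln(Y_i)$,
\[
Z_i=g(\bs X_i)+\epsilon_i,\qquad g(\bs x)\coloneqq\E(-\ln(R_1))-\ln(f(\bs x))=g_0+\sum_{j=1}^m g_j(x_j),
\]
where $\epsilon_i$ is the centered version of $-\ln(R_i)$.

\subsection{Distribution of the Efficiency}

The efficiency has the Matsuoka distribution with parameter $p>0$. This means that $-\ln(R_i)$ is Gamma distributed with shape $3/2$ and rate $p$. Hence $\epsilon_i$ has moments of all orders, and
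\begin{equation}\label{moments}
\sigma^2\coloneqq\E(\epsilon_i^2)=\frac{3}{2p^2},\qquad \var(\epsilon_i^2)=\frac{27}{2p^4},\qquad f(\bs x)=\exp\Big\{\frac3{2p}-g(\bs x)\Big\}.
\end{equation}

\section{Two-step estimation}\label{est}

\subsection{Step 1: smoothing the log-output}

Let $K$ be a kernel and write $K_h(u)\coloneqq K(u/h)/h$.

\subsubsection*{Local Linear}
For $m=1$ and $t\in[0,1]$, put $u_i\coloneqq(X_i-t)/h$ and $U(u)\coloneqq(1,u)^\intercal$. The estimator is $\hat g(t)=\sum_iW_i(t)Z_i$, where
\[
W_i(t)\coloneqq\frac1{nh}(1,0)M_n(t)^{-1}U(u_i)K(u_i),\qquad M_n(t)\coloneqq\frac1{nh}\sum_{i=1}^nU(u_i)U(u_i)^\intercal K(u_i).
\]

\subsubsection*{Smooth Backfitting}
For bandwidths $h_1,\cdots,h_m$, let
\[
\omega_j(v)\coloneqq\int_0^1K_{h_j}(s-v)ds,\qquad K_{h_j}(t,v)\coloneqq\frac{K_{h_j}(t-v)}{\omega_j(v)},\qquad K_{\bs h}(\bs x,\bs v)\coloneqq\prod_{j=1}^mK_{h_j}(x_j,v_j).
\]
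This is the normalization of \cite{mp}. MPTV write $\omega_j(t)$ in the denominator, and our proofs hold for both choices. Let $\mathscr A$ be the space of additive functions $u(\bs x)=\sum_ju_j(x_j)$ in $L^2(Q)$. The estimator $\hat g$ minimizes
\begin{equation}\label{sbs}
\frac1n\sum_{i=1}^n\int_Q\big(Z_i-u(\bs x)\big)^2K_{\bs h}(\bs x,\bs X_i)d\bs x
\end{equation}
over $u\in\mathscr A$, and we take its continuous version. The usual centering constraints only split $\hat g$ into components, so we do not need them.

\subsection{Step 2: the parameter $p$ and the frontier}

With $\hat\epsilon_i\coloneqq Z_i-\hat g(\bs X_i)$, the feasible estimator, the oracle estimator and the estimated frontier are
\[
\hat p\coloneqq\sqrt{\frac{3n}{2\sum_i\hat\epsilon_i^2}},\qquad \tilde p\coloneqq\sqrt{\frac{3n}{2\sum_i\epsilon_i^2}},\qquad \hat f(\bs x)\coloneqq\exp\Big\{\frac3{2\hat p}-\hat g(\bs x)\Big\}.
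\]
The proofs show that they are well defined with probability tending to one.

\subsection{Asymptotic theory}

For a single input we assume the following.
\begin{itemize}
\item[\textbf{A1.}] On $[0,1]$, the density $f_X$ is positive and continuous, and $g$ is twice continuously differentiable.
\item[\textbf{A2.}] $K$ is symmetric and Lipschitz, vanishes outside $[-1,1]$, and integrates to one.
\item[\textbf{A3.}] $M(s)\coloneqq\int_{-s}^1U(u)U(u)^\intercal K(u)du$ is nonsingular for every $s\in[0,1]$.
\end{itemize}
After rescaling the input and the kernel, \textbf{A1} and \textbf{A2} follow from the hypotheses of Theorem 3.2 of MPTV. Assumption \textbf{A3} holds whenever $K\ge0$, since $M(s)$ is then positive definite. MPTV do not list it, but their proof uses a stronger condition. It bounds the weights by Lemma 1.3 of \cite{tsybakov}, which assumes a positive lower bound on the eigenvalues of $M_n(t)$. Appendix B shows that the theorem is false if \textbf{A3} is omitted.

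\begin{thm}\label{uni}
Let $\hat g$ be the local linear estimator. Suppose that \textbf{A1}--\textbf{A3} hold and that $n^\eta h\to c_\eta>0$ for some $\eta\in(1/8,1/2)$. Then $\hat p-\tilde p=O_p\big(h^4+(nh)^{-1}\big)$, and
\begin{equation}\label{oracle}
\hat p-p=O_p(n^{-1/2}),\qquad\sqrt n(\hat p-p)\overset{d}{\longrightarrow}N(0,3p^2/2).
\end{equation}
\end{thm}

The range of exponents contains the range $(1/8,1/3)$ of MPTV. For several inputs, put $\lambda_j(t)\coloneqq\int_0^1K_{h_j}(t,v)dv$ and assume the following.
\begin{itemize}
\item[\textbf{B1.}] On $Q$, the density $f_{\bs X}$ is positive and continuously differentiable, and $g$ is twice continuously differentiable.
\item[\textbf{B2.}] $K$ satisfies \textbf{A2}.
\item[\textbf{B3.}] For some $c>0$ and all large $n$, we have $\omega_j\ge c$ and $\lambda_j\ge c$ on $[0,1]$ for every $j$.
\end{itemize}
Assumptions \textbf{B1} and \textbf{B2} are made in Theorem 3.5 of MPTV. Assumption \textbf{B3} holds with $c=1/2$ whenever $K\ge0$. For a signed kernel it only excludes zeros of $\omega_j$ and $\lambda_j$. Indeed, for $h_j<1/4$ these are fixed continuous functions of $\min\{t,1-t\}/h_j$, equal to one in the interior. With the normalization written by MPTV we have $\lambda_j\equiv1$, so \textbf{B3} just says that their kernel is defined.

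Let $\Pi$ be the orthogonal projection onto $\mathscr A$ in $L^2(f_{\bs X})$, and let $\mu_K\coloneqq\int u^2K(u)du$. Given $c_1,\cdots,c_m>0$, define
\[
\beta(\bs x)\coloneqq\mu_K\sum_{j=1}^mc_j^2\bigg[g_j'(x_j)\frac{\partial_jf_{\bs X}(\bs x)}{f_{\bs X}(\bs x)}+\frac{g_j''(x_j)}2\bigg],\qquad
V(\bs x)\coloneqq\sum_{j=1}^m\frac{\sigma^2\int K(u)^2du}{c_jf_{X_j}(x_j)}.
\]

\begin{thm}\label{multi}
Let $\hat g$ be the smooth backfitting estimator. Suppose that \textbf{B1}--\textbf{B3} hold and that $n^{1/5}h_j\to c_j>0$ for every $j$. Then $\hat p-\tilde p=O_p(n^{-3/5})$ and \eqref{oracle} holds. Moreover,
\[
\max_{\bs x\in Q}\big|\hat f(\bs x)-f(\bs x)\big|=O_p(n^{-1/5}),
\]
and, for every $\bs x\in(0,1)^m$,
\[
n^{2/5}\big[\hat f(\bs x)-f(\bs x)\big]\overset{d}{\longrightarrow}f(\bs x)N\big(-\Pi\beta(\bs x),V(\bs x)\big).
\]
\end{thm}

The rates for $\hat p-p$ and $\hat f-f$ and both variances agree with MPTV. The last mean differs from the printed one in three respects. It has a minus sign, because $\hat f$ decreases in $\hat g$. It retains the constant part of the projection. Finally, the factors $c_j^2$ enter before projecting. Appendix B gives a simple case in which the printed mean fails.

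\section{Conclusion and discussion}\label{conc}

The oracle property requires little information about the first step. It suffices that the weights be no larger in order than one-dimensional kernel weights plus $1/n$, and that the average squared bias be $o_p(n^{-1/2})$. For smooth backfitting, both facts follow from Lemma \ref{stab}. That lemma is easy to apply because the joint density of the inputs is bounded below, as MPTV assume. The argument concerns the minimizer of \eqref{sbs} and does not address the convergence of algorithms that compute it. The Matsuoka distribution enters only through \eqref{moments} and the finiteness of the moments of $\epsilon_i$.

\section*{Appendix A. Proofs}

Throughout, $n$ is large and $C$ is a nonrandom constant that may change from line to line. We put $h_1\coloneqq h$ for the local linear estimator and $h\coloneqq n^{-1/5}$ for smooth backfitting. The \emph{design} is $(\bs X_1,\cdots,\bs X_n)$. Our only uniform probability bound is the following standard one.

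\begin{lemma}\label{grid}
Let $\xi_i(t)=\phi_n(t,\bs X_i,\epsilon_i)$, $t\in[0,1]^d$, be bounded in absolute value by $C(1+|\epsilon_i|)$ and Lipschitz in $t$ with constant $Cn(1+|\epsilon_i|)$. Then, for every $\gamma<1/2$,
\[
\sup_t\Big|\frac1n\sum_{i=1}^n\big(\xi_i(t)-\E\xi_i(t)\big)\Big|=o_p(n^{-\gamma}).
\]
\end{lemma}

\pf{Lemma \ref{grid}}
Restricting $t$ to a grid of mesh $n^{-2}$ changes the supremum by $O_p(1/n)$. At a fixed $t$, the centered average has $2k$th moment $O(n^{-k})$, because products in which some index occurs only once have mean zero. So, for $\delta>0$, the maximum over the grid exceeds $\delta n^{-\gamma}$ with probability $O(n^{2d-k(1-2\gamma)})$. Take $k$ large.\qed

\begin{lemma}\label{res}
Suppose that, on events determined by the design and of probability tending to one, $\hat g(\bs x)=\sum_kW_k(\bs x)Z_k$, where the weights depend only on the design and
\begin{equation}\label{wb}
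|W_k(\bs x)|\le\frac Cn+\frac C{nh}\sum_{j=1}^mI\big(|x_j-X_{k,j}|\le h_j\big).
\end{equation}
Suppose also that the bias $b(\bs x)\coloneqq\sum_kW_k(\bs x)g(\bs X_k)-g(\bs x)$ satisfies $n^{-1}\sum_ib(\bs X_i)^2=O_p(\rho_n)$, where $\delta_n\coloneqq\rho_n+(nh)^{-1}=o(n^{-1/2})$. Then $\hat p-\tilde p=O_p(\delta_n)$ and \eqref{oracle} holds.
\end{lemma}

\pf{Lemma \ref{res}}
Work on the given events, and put $S_{ik}\coloneqq W_k(\bs X_i)$ and $b_i\coloneqq b(\bs X_i)$. For $i\ne k$ we have $P(|X_{i,j}-X_{k,j}|\le h_j)\le Ch$. Thus \eqref{wb} gives $\sum_i|S_{ii}|\le C/h$ and, by Markov's inequality, $\sum_{i,k}S_{ik}^2=O_p(1/h)$. Since $\hat{\bs\epsilon}=\bs\epsilon-(\bs b+S\bs\epsilon)$,
\[
\|\hat{\bs\epsilon}\|^2-\|\bs\epsilon\|^2=\|\bs b+S\bs\epsilon\|^2-2\sum_iS_{ii}\epsilon_i^2-2\Big[\sum_ib_i\epsilon_i+\sum_{i<k}(S_{ik}+S_{ki})\epsilon_i\epsilon_k\Big].
\]
Condition on the design. The first term has mean $\tau\coloneqq\|\bs b\|^2+\sigma^2\sum_{i,k}S_{ik}^2=O_p(n\delta_n)$. The second has absolute mean at most $C/h$. The variables $\epsilon_i$ and $\epsilon_i\epsilon_k$, $i<k$, are mutually orthogonal, so the bracket has second moment at most $2\sigma^2\tau$. As $n\delta_n\ge1$, it follows that $n^{-1}\|\hat{\bs\epsilon}\|^2=n^{-1}\|\bs\epsilon\|^2+O_p(\delta_n)$.

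By \eqref{moments}, $\sqrt n(n^{-1}\|\bs\epsilon\|^2-\sigma^2)\overset{d}{\to}N(0,27/(2p^4))$. Both claims follow on applying the smooth map $s\mapsto\sqrt{3/(2s)}$, whose derivative at $\sigma^2$ is $-p^3/3$.\qed

\pf{Theorem \ref{uni}}
Apply Lemma \ref{grid} with $\gamma=\eta$ to $|K(u_i)|$ and to $u_i^lK(u_i)$, $l\in\{0,1,2\}$. Uniformly in $t$, we obtain $(nh)^{-1}\sum_i|K(u_i)|=O_p(1)$ and
\[
M_n(t)=f_X(t)\int_{-t/h}^{(1-t)/h}U(u)U(u)^\intercal K(u)du+o_p(1).
\]
Up to the sign of its off-diagonal entries, the integral is $M(s)$ for some $s\in[0,1]$. By \textbf{A3} and continuity, these matrices have uniformly bounded inverses. Hence, with probability tending to one, $|W_i(t)|\le C|K(u_i)|/(nh)$ for all $i$ and $t$, which gives \eqref{wb}. By definition $\sum_iW_i(t)U(u_i)^\intercal=(1,0)$, so Taylor's formula yields $|b(t)|\le Ch^2\sum_i|W_i(t)|=O_p(h^2)$ uniformly. Lemma \ref{res} applies with $\rho_n=h^4$, because $1/8<\eta<1/2$.\qed

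\medskip
We turn to smooth backfitting. For a function $q$ on $Q$, let $[q]_j$ and $[q]_{jk}$, $j\ne k$, be its marginals, obtained by integrating out the other coordinates. Let $\|q\|_*$ be the largest of their supremum norms. All $L^1$ and $L^2$ norms below refer to Lebesgue measure.

Write each $u\in\mathscr A$ as $\sum_ju_j$ with $\int_0^1u_j=0$ for $j\ge2$. The summands are orthogonal, so $\|u\|_2^2=\sum_j\|u_j\|_2^2$ and $\mathscr A$ is a Hilbert space. For continuous $q$,
\begin{equation}\label{marg}
[uq]_j=u_j[q]_j+\sum_{k\ne j}\int_0^1[q]_{jk}(\cdot,t)u_k(t)dt,
\end{equation}
and therefore
\begin{equation}\label{form}
\Big|\int_Qu^2q\Big|=\Big|\sum_j\int_0^1u_j[uq]_j\Big|\le m\|q\|_*\|u\|_2^2.
\end{equation}

\begin{lemma}\label{stab}
Let $q$ and $r$ be continuous on $Q$. Suppose that, for some $c>0$,
\[
\|q\|_*\le1/c,\qquad[q]_j\ge c\ \text{ for all }j,\qquad\int_Qu^2q\ge c\|u\|_2^2\ \text{ for all }u\in\mathscr A.
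\]
Then $\int_Qu^2q-2\int_Qur$ has a unique minimizer $u=T_qr$ in $\mathscr A$. It is continuous, it is characterized by the equations $[uq]_j=[r]_j$, $j\in\{1,\cdots,m\}$, and
\begin{equation}\label{key}
\Big\|T_qr-\sum_{j=1}^m\frac{[r]_j}{[q]_j}\Big\|_\infty\le C\sum_{j=1}^m\big\|[r]_j\big\|_1,
\end{equation}
where $C$ depends only on $c$ and $m$. In particular, $T_q$ is linear, $T_q(uq)=u$ for continuous $u\in\mathscr A$, and $\|T_qr\|_\infty\le C\max_j\|[r]_j\|_\infty$.
\end{lemma}

\pf{Lemma \ref{stab}}
The form $\int uvq$ is an inner product on $\mathscr A$ equivalent to the usual one. By the Riesz theorem, exactly one $u\in\mathscr A$ satisfies $\int uvq=\int vr$ for all $v\in\mathscr A$. This $u$ is the minimizer, and the condition is equivalent to the stated equations.

Put $s_j\coloneqq[r]_j/[q]_j$, $w\coloneqq u-\sum_js_j$ and $\rho\coloneqq\sum_j\|[r]_j\|_1$. By \eqref{marg}, which holds for any splitting into components,
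\[
[wq]_j=-\sum_{k\ne j}\int_0^1[q]_{jk}(\cdot,t)s_k(t)dt.
\]
This function is continuous and bounded by $C\rho$. Hence
\[
c\|w\|_2^2\le\int_Qw^2q=\sum_j\int_0^1w_j[wq]_j\le C\rho\|w\|_2,
\]
so $\|w\|_2\le C\rho$. Now apply \eqref{marg} to $w$ and solve for $w_j$. It shows that $w_j$ is continuous and that $\|w_j\|_\infty\le C(\rho+\|w\|_2)\le C\rho$.\qed

\pf{Theorem \ref{multi}}
Under either normalization, $|K_{h_j}(t,v)|\le Ch^{-1}I(|t-v|\le h_j)$, and $K_{h_j}(t,v)$ is Lipschitz in $t$ with constant $Ch^{-2}$. It equals $K_{h_j}(t-v)$ if $t$ or $v$ lies in $[2h_j,1-2h_j]$. Let $Q_n$ be the product of these intervals, and put $\kappa_i\coloneqq K_{\bs h}(\cdot,\bs X_i)$. We always use Lemma \ref{grid} with $\gamma=2/5$, so that its bound reads $o_p(h^2)$.

\smallskip
\emph{The weights.} Let $\hat q\coloneqq n^{-1}\sum_i\kappa_i$. Its mean is
\[
\bar q(\bs x)=\int_QK_{\bs h}(\bs x,\bs v)f_{\bs X}(\bs v)d\bs v=f_{\bs X}(\bs x)\prod_j\lambda_j(x_j)+O(h),
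\]
uniformly in $\bs x$. So $\bar q$ lies between two positive constants and tends to $f_{\bs X}$ on $(0,1)^m$. Lemma \ref{grid}, applied to the marginals of $h^2\kappa_i$, gives $\|\hat q-\bar q\|_*=o_p(1)$. By \eqref{form} applied to $\hat q-\bar q$, the function $\hat q$ satisfies the hypotheses of Lemma \ref{stab}, with a fixed $c$, with probability tending to one. We work on this event and write $T\coloneqq T_{\hat q}$.

Expanding the square in \eqref{sbs} gives $\hat g=T(n^{-1}\sum_i\kappa_iZ_i)$. The weights are thus $W_i=n^{-1}T\kappa_i$. Since $\|[\kappa_i]_j\|_1\le C$, inequality \eqref{key} yields
\begin{equation}\label{weights}
\Big\|W_i-\frac1n\sum_{j=1}^m\frac{[\kappa_i]_j}{[\hat q]_j}\Big\|_\infty\le\frac Cn,
\end{equation}
which implies \eqref{wb}.

\smallskip
\emph{The bias.} Consider the local average
\[
a(\bs x)\coloneqq\frac{\int_QK_{\bs h}(\bs x,\bs v)g(\bs v)d\bs v}{\int_QK_{\bs h}(\bs x,\bs v)d\bs v}=g_0+\sum_{j=1}^m\frac1{\lambda_j(x_j)}\int_0^1K_{h_j}(x_j,v)g_j(v)dv.
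\]
It is additive and Lipschitz with constant $Ch^{-2}$. By Taylor's formula,
\begin{equation}\label{avg}
\|a-g\|_\infty\le Ch,\qquad a(\bs x)-g(\bs x)=\frac{\mu_K}2\sum_jh_j^2g_j''(x_j)+o(h^2)\ \text{ uniformly on }Q_n.
\end{equation}
Because $T(a\hat q)=a$, the bias is
\[
b=a-g+T\hat r,\qquad\hat r(\bs x)\coloneqq\frac1n\sum_{i=1}^n\kappa_i(\bs x)\big(g(\bs X_i)-a(\bs x)\big).
\]
By the definition of $a$, we have $\int_QK_{\bs h}(\bs x,\bs v)(g(\bs v)-a(\bs x))d\bs v=0$ at every $\bs x\in Q$. The mean of $\hat r$ can therefore be written as
\begin{equation}\label{cancel}
\bar r(\bs x)=\int_QK_{\bs h}(\bs x,\bs v)\big(g(\bs v)-a(\bs x)\big)\big(f_{\bs X}(\bs v)-f_{\bs X}(\bs x)\big)d\bs v.
\end{equation}
Both differences are $O(h)$ where the kernel is nonzero, so $\|\bar r\|_\infty\le Ch^2$. For the same reason, the terms averaged in $[\hat r]_j$ are bounded by $C$. Their Lipschitz constants are at most $Ch^{-3}\le Cn$, so Lemma \ref{grid} gives $\|[\hat r-\bar r]_j\|_\infty=o_p(h^2)$. By Lemma \ref{stab}, $\|T\hat r\|_\infty=O_p(h^2)$.

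Thus $b$ is uniformly $O_p(h)$ on $Q$ and uniformly $O_p(h^2)$ on $Q_n$. The proportion of design points outside $Q_n$ has mean $O(h)$, so $n^{-1}\sum_ib(\bs X_i)^2=O_p(h^3)=O_p(n^{-3/5})$. Lemma \ref{res} now proves all the assertions about $\hat p$.

\smallskip
\emph{The uniform rate.} We have $\hat g-g=b+T\hat e$, where $\hat e\coloneqq n^{-1}\sum_i\kappa_i\epsilon_i$. Lemma \ref{grid}, applied to $h[\kappa_i]_j\epsilon_i$, gives $\|[\hat e]_j\|_\infty=o_p(h)$. Hence $\|\hat g-g\|_\infty=O_p(h)$ by Lemma \ref{stab}. Moreover,
\begin{equation}\label{log}
\ln\hat f-\ln f=-(\hat g-g)+O_p(n^{-1/2}),
\end{equation}
with a remainder that does not depend on $\bs x$. Since $f$ is bounded, $\|\hat f-f\|_\infty=O_p(h)$.

\smallskip
\emph{The limit law.} Expand both differences in \eqref{cancel} to first order, using \eqref{avg} and the symmetry of $K$. This shows that the uniformly bounded functions $h^{-2}\bar r$ converge on $(0,1)^m$ to
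\[
\nu\coloneqq\mu_K\sum_jc_j^2\,g_j'\,\partial_jf_{\bs X}.
\]
Let $u^*\coloneqq T_{f_{\bs X}}\nu=\Pi(\nu/f_{\bs X})$. By Lemma \ref{stab}, $u^*$ is continuous and $[\nu-u^*f_{\bs X}]_j=0$. Dominated convergence then gives $[h^{-2}\bar r-u^*\bar q]_j\to0$, both pointwise on $(0,1)$ and in $L^1$. Replacing $\bar r,\bar q$ by $\hat r,\hat q$ changes these marginals by $o_p(1)$ uniformly, by \eqref{marg} and the bounds above. Fix $\bs x\in(0,1)^m$. Inequality \eqref{key} gives
\[
h^{-2}T\hat r(\bs x)-u^*(\bs x)=T\big(h^{-2}\hat r-u^*\hat q\big)(\bs x)=o_p(1).
\]
Together with \eqref{avg}, and since $\Pi$ fixes additive functions, this proves $h^{-2}b(\bs x)\to\Pi\beta(\bs x)$ in probability.

In the noise term $\sum_iW_i(\bs x)\epsilon_i$, the remainder in \eqref{weights} contributes a sum with conditional mean zero and conditional variance at most $C/n$. Hence
\[
h^{-2}\sum_iW_i(\bs x)\epsilon_i=\sum_j\frac{G_j}{[\hat q]_j(x_j)}+o_p(1),\qquad G_j\coloneqq\frac1{nh^2}\sum_i[\kappa_i]_j(x_j)\epsilon_i,
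\]
and $[\hat q]_j(x_j)\to f_{X_j}(x_j)$ in probability. Here $[\kappa_i]_j(x_j)$ is $K_{h_j}(x_j-X_{i,j})$ times a bounded factor, which equals one if $X_{i,k}\in[2h_k,1-2h_k]$ for all $k\ne j$. As $nh^5=1$,
\[
\E(G_jG_k)=\sigma^2h\,\E\big([\kappa_1]_j(x_j)[\kappa_1]_k(x_k)\big)\longrightarrow I(j=k)\frac{\sigma^2f_{X_j}(x_j)}{c_j}\int K(u)^2du.
\]
The third absolute moments of the summands of $G_j$ add up to $O(n^{-2}h^{-8})=o(1)$. By Lyapunov's theorem, applied to $\sum_jG_j/f_{X_j}(x_j)$, and Slutsky's lemma,
\[
n^{2/5}\big[\hat g(\bs x)-g(\bs x)\big]\overset{d}{\longrightarrow}N\big(\Pi\beta(\bs x),V(\bs x)\big).
\]
Equation \eqref{log} and the delta method finish the proof.\qed

\section*{Appendix B. Two examples}

These examples justify the two amendments to the statements of MPTV. They are not used in the proofs.

\subsubsection*{The asymptotic mean}
Take a uniform design, $g_j(t)=t^2-1/3$ for all $j$, and $K\ge0$. The bias function of MPTV is then constant. Its centered additive components vanish, so the mean printed in their Theorem 3.5 is zero. On the other hand, $\bar r=0$ by \eqref{cancel}, and $a-g=\mu_K\sum_jh_j^2$ on $Q_n$. The true mean is $-f(\bs x)\mu_K\sum_jc_j^2\ne0$.

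\subsubsection*{A degenerate kernel}
Take $m=1$, a uniform design, $f(t)=\exp(2t-t^2)$, $h=n^{-1/7}$, and the fourth-order kernel
\[
K(u)=\tfrac{15}{32}(1-u^2)(3-7u^2)I(|u|\le1).
\]
All the hypotheses listed in Theorem 3.2 of MPTV hold. Set $\hat p\coloneqq0$ when it is undefined. We show that $\hat p\to0$ in probability.

Drop the factor $15/32$, which does not affect $\hat g$, and put $\mu_l(s)\coloneqq\int_{-s}^1u^lK(u)du$. Then
\[
\mu_1(s)=\tfrac16(1-s^2)^2(1-7s^2),\qquad\mu_2(s)=s^3(1-s^2)^2,\qquad\mu_3(s)=-\tfrac1{24}-\int_0^su^3K(u)du.
\]
On $J\coloneqq[0,1/\sqrt7]$ we have $K>0$, $\mu_0>0$, $\mu_1\ge0$ and $\mu_3<0$. Since $\mu_1$ and $\mu_2$ have no common zero in $J$, the function $\mu_2^2-\mu_1\mu_3$ is positive there. The determinant $\mu_0\mu_2-\mu_1^2$ is negative at $0$ and positive at $1/\sqrt7$.

For $t=sh$ with $s\in J$, let $\hat\mu_l\coloneqq(nh)^{-1}\sum_iu_i^lK(u_i)$ and $e_l\coloneqq(nh)^{-1}\sum_iu_i^lK(u_i)\epsilon_i$. As $g''\equiv2$,
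\[
\hat g(t)-g(t)=\frac{h^2(\hat\mu_2^2-\hat\mu_1\hat\mu_3)+\hat\mu_2e_0-\hat\mu_1e_1}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}.
\]
Lemma \ref{grid} with $\gamma=3/7$ shows that $\hat\mu_l-\mu_l$ and $e_l$ are $o_p(h^2)$ uniformly on $J$. So, with probability tending to one, the numerator is at least $h^2/C$ on $J$ and the denominator has a zero in $J$.

The denominator is Lipschitz in $s$ with constant $O_p(1)$, because only $O_p(nh)$ design points lie in $[0,2h]$. The largest gap between uniform design points is $O_p(\ln(n)/n)$. Hence the denominator is $O_p(\ln(n)/(nh))$ at some design point $X_i\in hJ$. At that point, either $\hat g$ is undefined or
\[
|\hat g(X_i)-g(X_i)|^{-1}=O_p\big(\ln(n)/(nh^3)\big)=O_p\big(n^{-4/7}\ln(n)\big)=o_p(n^{-1/2}).
\]
Since $\max_k|\epsilon_k|\le\|\bs\epsilon\|=O_p(\sqrt n)$, in the second case $\hat\epsilon_i^2/n\to\infty$ in probability. Therefore $\hat p\to0$ in probability.

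\end{document}
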